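\documentclass{article}
\usepackage{fullpage}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noend,ruled]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prb}{\mathbf{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\parhead}[1]{\medskip\noindent\textbf{#1.}\ }

\title{The Logarithmic Cost of Reliable Internet-based Computing\\ under Adaptive Collusion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study what it costs a master to obtain the correct result of a task from rational workers who may all collude, when verifying an answer has a large cost $V$. The result cannot be guessed, rewards and fines per worker are bounded, and the master commits to its mechanism. The workers are partitioned into unknown groups, and the partition may depend on the order in which they are hired. A group shares its work and its payoffs. Different groups may agree on a wrong answer beforehand, but do not communicate during the computation.

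The mechanisms of Fern\'andez Anta, Georgiou and Mosteiro for this problem have cost linear in $V$. We design a mechanism of expected cost $O(\log V)$ in which, for every partition and in every Nash equilibrium, all workers return the correct result. We prove matching lower bounds for all interactive mechanisms in which the master designates who computes, and a designated worker who acts alone obeys and earns its wage in expectation, whatever the partition and its place in the hiring order.

With computing cost $C$, fixed reward $S>C$ and fine $F$, the optimal cost is $(1+o(1))\frac{CS}{S+F}\ln V$. For general bounded payments, the leading constant is determined within a factor of two. With $R$ rounds of hiring, for $R$ up to order $\log V$, the optimal cost is $\Theta(R\,V^{1/(R+1)})$.
\end{abstract}

\section{Introduction}

\paragraph{Motivation.}
Volunteer projects and commercial platforms obtain computing power from Internet users whom they cannot observe. A \emph{master} sends out a task, and a \emph{worker} may save its effort by making up an answer. The master has two defenses. It can verify the answer, or it can hire more workers and compare what they say. Verification uses a trusted resource, such as the master's own hardware, a human expert or an arbitrator, and it can be far more expensive than a worker's time. Redundancy is cheap, but apparently independent workers may be controlled by one party~\cite{Douceur}.

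Fern\'andez Anta, Georgiou and Mosteiro~\cite{FGM} modeled this situation with workers that form unknown colluding groups, and asked for mechanisms whose only equilibrium is honest. With computing cost $C$, reward $S$ and fine $F$, their error-free mechanisms for arbitrary groups verify with probability greater than
\[
\theta=\frac{C}{S+F}.
\]
Extra workers do not lower this threshold, and when the master chooses the number of workers, the best of these mechanisms hires just one. This leaves a basic question. \emph{How much verification can redundancy replace, if any set of workers, including all of them, may collude?}

We show that the verification probability can fall exponentially in the expected number of workers, and we find the exponent.

\paragraph{Background and Prior/Related Work.}
Yurkewych, Levine and Rosenberg~\cite{YLR} compared auditing with redundant allocation, and found redundancy cost-ineffective under collusion. Belenkiy et al.~\cite{Belenkiy} analyzed fines, double-checking and bounties. Pham, Khouzani and Cid~\cite{PKC} optimized contracts that combine auditing and duplication under bounded fines. The closest work to ours, after~\cite{FGM}, is their study of two contractors who may share the computation or agree on a guess~\cite{KPC}. It finds that duplication can still pay when audits are expensive. However, with any fixed number of workers the cost remains linear in the cost of verification (see Section~\ref{sec:comp}).

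Other mechanisms avoid verification in equilibrium by restricting collusion. Dong et al.~\cite{Dong} and Kong et al.~\cite{Kong} set two providers against each other, which requires them to be separate players. Proof of Sampling~\cite{PoSP} calls additional workers with a fixed probability, and assumes that a coalition controls only a bounded fraction of the network. Neither approach applies when one party may control every worker hired. Rewarding a worker who exposes another is a familiar idea~\cite{Belenkiy,Dong}, and we use a version of it.

Golle and Stubblebine~\cite{GS} and Szajda, Lawson and Owen~\cite{SLO} assign each task to a random number of workers, so that an adversary cannot be sure that it holds all the copies. Our mechanism builds on this idea. We combine it with Becker's principle that a larger penalty permits a smaller probability of detection~\cite{Becker}. Lin and Zhang~\cite{LZ} recently applied that principle to a single worker whose earnings accumulate as collateral, auditing its $j$th job with probability of order $1/j$. In our setting there is one task, and the collateral accumulates across the members of an unknown group.

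Bahrani, Neuder and Weinberg~\cite{BNW} obtain a logarithmic cost for a different procurement problem. There, verification is free, some provers follow the protocol, and the logarithm is of the loss from receiving no answer. Our lower bounds use the standard notion of an information rent~\cite{Myerson}: a player must be paid what it could gain by imitating another type. The requirement that every equilibrium be good is that of~\cite{FGM} and of strong implementation in combinatorial agency~\cite{BFN}.

\paragraph{Framework.}
We keep the main assumptions of~\cite{FGM}. The task has a unique result that cannot be guessed, and the master commits to its strategy. Workers are rational and risk neutral. A group pays for the computation once, while its members are rewarded and fined individually. Fines require verification.

We extend the model in three ways. The master may hire in several rounds, and may use arbitrary messages and payment rules within the given bounds. The members of a group need not give the same reply. Finally, collusion is \emph{adaptive}: a worker's group is determined when it is hired, and may depend on the hiring so far. This is natural in an open system, where the master posts a job and cannot control who takes it. It also reflects that a worker who has just been told to compute is the one who gains most from joining a group. Fixed partitions are a special case.

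Our mechanism hires workers one after another, keeping their replies secret, so that more than $k$ are hired with probability slightly above $\theta/k$. It verifies if the replies disagree, and also, with a similarly small probability, after a last worker $N$. A group that backs a wrong answer with the first $k$ workers is rarely exposed, but it then loses $k(S+F)$. For every $k$, its expected loss exceeds $C$. The expected number of workers is a harmonic sum.

\paragraph{Contributions.}
In the following, $V$ is the cost of a verification, and the other payoffs are fixed, with $S>C$. The cost of a mechanism is its expected spending on payments and verification, under the worst collusion.

\parhead{1}
A mechanism that hires about $1+\theta\ln N$ workers in expectation and verifies with probability about $\theta/N$, for any $N$. Under every collusion pattern, all replies are correct in every Nash equilibrium (Lemmas~\ref{lem:unique} and~\ref{lem:fixed}). Its cost is $O(\log V)$ for a suitable $N$. For example, let $S=2C$, $F=8C$ and $V=10^6C$. The error-free mechanisms of~\cite{FGM} cost more than $10^5C$. Ours costs less than $5C$ and hires fewer than $2.4$ workers in expectation, although it may hire up to $5\cdot10^5$.

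\parhead{2}
A matching lower bound. It allows the master to interrogate workers, to pay groups for revealing themselves, to use bystanders, and to verify at any time. It assumes that the master designates who computes, and that a designated worker who acts alone obeys and earns its wage in expectation, given its place in the hiring order. For a fixed reward, the optimal cost is $(1+o(1))\,\theta S\ln V$ (Theorem~\ref{thm:main}).

\parhead{3}
The leading constant for general bounded payments, within a factor of two (Theorem~\ref{thm:main}). If the wage only has to cover the computing cost, the constant is $C^2/(C+F+C\ln(S/C))$, up to that factor. Rewards and fines are interchangeable in the threshold $\theta$. In the optimal cost, the maximum fine enters linearly and the maximum reward only logarithmically.

\parhead{4}
The trade-off between time and cost, under the same assumptions. With $R$ rounds of hiring, for $R$ up to order $\log V$, the optimal cost is $\Theta(R\,V^{1/(R+1)})$ (Theorem~\ref{thm:rounds}). In the one-round setting of~\cite{FGM}, it is $\Theta(\sqrt V)$. Logarithmic cost requires $\Omega(\log V)$ rounds in the worst case, and is achieved with at most $4/3$ rounds in expectation.

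\paragraph{Paper Structure.}
Section~\ref{sec:defs} defines the model. Section~\ref{sec:eq} analyzes the equilibria of our game and derives constraints on all games. Section~\ref{sec:mech} turns these into mechanisms and lower bounds for two scenarios. Section~\ref{sec:conc} discusses limitations and open problems.

\section{Definitions}
\label{sec:defs}

\paragraph{Game Definition.}
The correct result is a random variable $x$ with no atoms, independent of all coins. This idealizes the assumption that guessing succeeds with negligible probability. There are two ways to access $x$. A group of workers may \emph{compute}, paying $C$ and learning $x$. The master may \emph{verify}, paying $V$ and learning which answers in a finite list equal $x$.

A \emph{mechanism} consists of a randomized algorithm for the master and of instructions for the workers. The algorithm halts within a bounded number of steps, where the bound is arbitrary and may depend on $V$. At any time, the master may verify or exchange private messages with any worker. At the end, it outputs an answer and makes payments.

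The master \emph{hires} a worker by instructing it to compute. Hiring proceeds in \emph{rounds}, each a nonempty list of workers not hired before. The \emph{rank} of a worker is its position in the concatenation of these lists. When hired, a worker learns its rank and the sizes of the rounds so far. Workers that have not been hired follow their instructions and do not compute. They may be used for anything else, such as vouching for an answer. Their obedience can only help the master, and our mechanisms do not use them.

A \emph{collusion pattern} places each worker, when it is hired, in a new or an existing group. The choice may depend on the worker's rank, the sizes of the rounds so far, and the pattern's own coins. The groups are the players. A group controls its members and knows everything they have seen. It may also be told anything about the pattern's coins, so different groups can agree on a wrong answer. Groups do not exchange messages with one another. The master does not know the pattern.

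A \emph{cartel pattern} is a deterministic pattern in which one group, the \emph{cartel}, consists of an initial segment of the ranks, and every other hired worker acts \emph{alone}. The cartel may be empty. Our lower bounds use only cartel patterns.

\paragraph{Payoffs Definition.}
The parameters are listed in Table~\ref{tab:pay}. Throughout, $0<C\le w\le S$, $C<S$ and $F\ge0$. Each worker receives a payment in $[-F,S]$. Negative payments are allowed only in runs with a verification. A worker may refuse when it is hired, and then its payment is nonnegative. The utility of a group is the sum of its members' payments, minus $C$ if it computes.

\begin{table}[h]\centering
\begin{tabular}{|c|l|}
\hline
$C$ & cost of computing, paid once per group ($\mathit{WC_T}$ in~\cite{FGM})\\ \hline
$S$ & maximum reward per worker ($\mathit{WB_A}=\mathit{MC_A}$ in~\cite{FGM})\\ \hline
$F$ & maximum fine per worker ($\mathit{WP_C}$ in~\cite{FGM})\\ \hline
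$V$ & cost of one verification ($\mathit{MC_V}$ in~\cite{FGM})\\ \hline
$w$ & expected wage owed to an obedient hired worker that acts alone\\ \hline
\end{tabular}
\caption{Payoffs}
\label{tab:pay}
\end{table}

Two values of $w$ are of special interest. For $w=C$, the wage only ensures that a worker does not prefer to refuse. For $w=S$, an obedient worker that acts alone is always paid the \emph{fixed reward} $S$, as in reward model $R_{\rm a}$ of~\cite{FGM}.

\paragraph{Equilibrium Definition.}
We use a weak requirement for lower bounds and a strong one for upper bounds.

A mechanism is \emph{$\varepsilon$-admissible} if the following holds for every cartel pattern $P$. When all workers outside the cartel follow their instructions, the cartel has a best response $\sigma_P$ such that, in the resulting \emph{$P$-run}:
\begin{enumerate}
\item[(A1)] the output is $x$ with probability at least $1-\varepsilon$;
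\item[(A2)] each hired worker that acts alone has expected payment at least $w$, conditioned on its rank and on the sizes of the rounds up to its own;
\item[(A3)] the expected total payment to the workers never hired is nonnegative.
\end{enumerate}
The instructions are the same for all patterns, in line with the requirement in~\cite{FGM} that the equilibrium not depend on the unknown group sizes. The cartel's behavior, and hence the master's, may depend on $P$. The \emph{cost} of the mechanism is the supremum over $P$ of the expected sum of payments and verification costs in the $P$-run. We write $\OPT(V)$ for the infimum cost of $0$-admissible mechanisms, and $\OPT_R(V)$ for the infimum over those that use at most $R$ rounds.

A mechanism is \emph{reliable} if it is $0$-admissible and, under \emph{every} collusion pattern, two conditions hold. Following the instructions is a Nash equilibrium. In every Nash equilibrium, pure or mixed, every hired worker returns $x$ with probability one.

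\section{Equilibria Analysis}
\label{sec:eq}

We first study a specific game and give a condition under which its equilibrium outcome is unique. We then derive inequalities that every admissible mechanism must satisfy.

\subsection{The Escalation Game}

The game is specified by a wage $w\in(C,S]$, an integer $N\ge1$, and probabilities
\[
1=t_1\ge t_2\ge\dots\ge t_{N+1}>0 .
\]
The master follows Algorithm~\ref{alg:esc}. A worker replies either with an answer or with an \emph{objection} $\bot$. A refusal counts as an objection. The instruction is to compute and reply $x$.

\begin{algorithm}[h]
draw a secret $U$ uniformly from $(0,1]$\;
hire rank $j\le N$ if and only if $U\le t_j$, placing ranks with equal $t_j$ in the same round\;
collect the replies $y_j$ round by round, keeping them secret\;
set $r_j=S$ if $U\le (w/S)\,t_j$, and $r_j=0$ otherwise\;
\eIf{$U>t_{N+1}$ and all replies are the same answer}{
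 output that answer and pay $r_j$ to each hired rank $j$\;
}{
 verify the answers, and output a correct one if there is any\;
 pay $r_j$ if $y_j=x$, and pay $-F$ if $y_j$ is a wrong answer\;
 if $y_j=\bot$, pay $r_j$ when $y_1$ is a wrong answer, and pay $0$ otherwise\;
}
\caption{Escalation}
\label{alg:esc}
\end{algorithm}

Observe that $\E[r_j]=wt_j$, so an honest worker earns $w$ in expectation given that it is hired. For $w=S$ it always earns $S$. Objections serve to remove the equilibria in which several groups cheat together: a group can abandon a wrong answer without paying for the right one.

Suppose that the first $k$ workers give a wrong answer, and that this is exposed whenever $U\le t_{k+1}$. Their expected loss from that event is
\begin{equation}
\label{eq:L}
L_k=\sum_{j=1}^k\E\big[(r_j+F)\one\{U\le t_{k+1}\}\big]
   =kFt_{k+1}+\sum_{j=1}^k\min\{St_{k+1},\,wt_j\}
   \ \ge\ k(w+F)\,t_{k+1}.
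\end{equation}

\begin{lemma}
\label{lem:unique}
If $L_k>C$ for all $1\le k\le N$, then Algorithm~\ref{alg:esc} is reliable. Under every pattern and in every equilibrium, its expected cost is $w\sum_{j=1}^N t_j+Vt_{N+1}$.
\end{lemma}

\begin{proof}
Fix a pattern and a strategy profile. The round sizes are fixed in advance, and all that a group learns about $U$ is that the current round has been reached. We may therefore define the \emph{full play}: the memberships, computations and replies $y_1,\dots,y_N$ that occur if every round takes place. The full play is independent of $U$, and the actual play is its truncation. A deviation by one group changes neither the memberships nor the replies of other groups. Since $x$ has no atoms, a group almost surely does not reply $x$ before it has computed. We ignore null events.

Call the group of rank $1$ the \emph{leader} and the other groups \emph{followers}. A group knows which it is before its first reply. Now suppose that the profile is an equilibrium.

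\emph{Step 1: no follower repeats a wrong first answer.}
Consider the following deviation. When the group is a follower, it replaces by $\bot$ each answer that it does not know to be $x$. This replaces exactly its wrong answers and leaves its computing cost unchanged. Fix the full play and $U$, and suppose that some reply in the actual play is replaced.
\begin{itemize}
\item If the original play was not verified, then all its replies were the same wrong answer. Each member $j$ of the group received $r_j$, and it still receives $r_j$ for objecting.
\item If the original play was verified, then each replaced reply goes from $-F$ to a nonnegative payment. The group's other payments do not change.
\end{itemize}
So the deviation never loses. Suppose that, in the full play, a member $j$ repeats a wrong answer $y_1$. Whenever $U\le(w/S)t_{N+1}$, its payment rises from $-F$ to $S$. This range of $U$ has positive probability, so in equilibrium such full plays have probability zero.

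\emph{Step 2: $y_1=x$.}
Consider the deviation in which a group, when it is the leader, computes at once and replies $x$ with all its members. Each member $j$ then receives $r_j$, the most it can receive. Condition on the full play. If $y_1=x$, the leader was already computing in the first round, so the deviation does not lose. Otherwise it costs at most $C$ more, and there are two cases.
\begin{itemize}
\item If $y_1=\bot$, then rank $1$ gains $\E[r_1]=w>C$.
\item If $y_1$ is a wrong answer, let $k$ be the largest index with $y_1=\dots=y_k$. By Step~1, ranks $1,\dots,k$ all belong to the leader. The original play is verified whenever $U\le t_{k+1}$, because either $k=N$, or rank $k+1$ is hired and disagrees. The deviation thus raises the expected payments by at least $L_k>C$.
\end{itemize}
Hence $y_1=x$ almost surely.

\emph{Step 3: every reply is $x$.}
Given $y_1=x$, a hired rank $j$ receives $r_j$ if it replies $x$, and at most $0$ otherwise. Consider the deviation in which a group computes as soon as it has a member and always replies $x$. Condition on the full play, and let $f$ be the group's lowest rank. If $y_f\ne x$, the deviation gains at least $(w-C)t_f>0$. If $y_f=x$, it adds no computing cost, and gains at least $wt_j>0$ for each member $j$ with $y_j\ne x$. So all replies are $x$.

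Finally, suppose that all groups but one follow the instructions. If the remaining group is the leader, no follower repeats a wrong answer, so the comparison of Step~2 applies. If it is a follower, then $y_1=x$, so the comparison of Step~3 applies. Following the instructions is therefore a best response. Conditions (A1)--(A3) and the cost formula follow, since all replies are $x$ and $\E[r_j]=wt_j$.
\end{proof}

\subsection{Arbitrary Games}

Fix an $\varepsilon$-admissible mechanism of cost $K$, and a cartel pattern $P$. In the $P$-run, let
\begin{itemize}
\item $u_P$ be the cartel's expected utility, and $\gamma_P$ the probability that it computes;
\item $q_P$ be the probability that some worker computes;
\item $p_P$ be the probability that the master verifies at least once;
\item $O_P$ be the event that some worker outside the cartel is hired.
\end{itemize}
The cartel can refuse, and its expected payment is at least $u_P$. With (A2) and (A3), this gives
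\begin{equation}
\label{eq:cost}
u_P\ge0,\qquad K\ \ge\ u_P+w\,\E_P[\text{number of hires outside the cartel}]+Vp_P .
\end{equation}
Furthermore,
\begin{equation}
\label{eq:q}
1-\varepsilon\ \le\ q_P\ \le\ \gamma_P+\Prb_P(O_P).
\end{equation}
The second inequality is immediate. For the first, consider a modified run in which every verification reports that all answers are wrong, stopped when a worker first computes. It is independent of $x$, and it verifies or outputs finitely many answers. Almost surely none of them is $x$, and then it agrees with the real run. So the probability of a correct output without any computation is zero, and (A1) applies.

Write $P\subseteq Q$ if the cartel of $Q$ contains that of $P$ for every sequence of round sizes. In the $P$-run, let $X_Q$ be the number of hired workers that $Q$ would place in its cartel, and let $Y_Q$ be their total payment. Let $O_Q$ be the event that some other worker is hired. Let $A_Q$ be the event that $O_Q$ does not occur and the master never verifies.

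The next lemma says that the larger cartel can imitate the smaller one, with the true result or with an invented one.

\begin{lemma}
\label{lem:imitate}
Let $P\subseteq Q$ be cartel patterns, and suppose that the cartel of $Q$ never has more than $M$ members. Then
\begin{align}
u_Q&\ge\E_P[Y_Q]-Cq_P, \label{eq:share}\\
u_Q&\ge\E_P[Y_Q\one_{A_Q}]-F\,\E_P[X_Q\one_{O_Q}]-FMp_P. \label{eq:fake}
\end{align}
\end{lemma}

\begin{proof}
Under $Q$, the cartel can tell which of its members $P$ would place in the cartel. Let it simulate $\sigma_P$ with those members, and let each remaining member follow the instructions as if it were alone. If the cartel computes $x$ once, the first time that a simulated party needs it, the run is distributed as the $P$-run. It computes with probability at most $q_P$. Since $\sigma_Q$ is a best response,~\eqref{eq:share} follows.

Now let the cartel run the same simulation without computing. It draws an independent copy $x'$ of $x$, and gives $x'$ to every simulated party that computes. Couple this run with the $P$-run that has the same coins and whose correct result is $x'$. The two runs agree up to the first verification or the first hire outside the cartel of $Q$, because $x$ is not accessed before then.

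On $A_Q$ the runs never separate, and the cartel receives $Y_Q$. If they separate at an outside hire, the cartel gains no further members, since it is an initial segment. It then has $X_Q$ members and receives at least $-FX_Q$. If they separate at a verification, it receives at least $-FM$. This proves~\eqref{eq:fake}.
\end{proof}

Taking $Q=P$ gives the condition that the cartel does not gain by inventing the result.

\begin{lemma}
\label{lem:self}
If the cartel of $P$ never has more than $M$ members, then $\theta\gamma_P\le\E_P[X_P\one_{O_P}]+Mp_P$.
\end{lemma}

\begin{proof}
Payments are at most $S$, so
\[
u_P+C\gamma_P=\E_P[Y_P]\le\E_P[Y_P\one_{A_P}]+S\,\E_P[X_P\one_{O_P}]+SMp_P .
\]
Subtract~\eqref{eq:fake} with $Q=P$, and divide by $S+F$.
\end{proof}

\section{Algorithmic Mechanisms}
\label{sec:mech}

We now choose the probabilities in Algorithm~\ref{alg:esc} for two scenarios, and show in each that no admissible mechanism does substantially better. Asymptotic statements are for $V\to\infty$ with $C,w,S,F$ fixed.

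\subsection{Contractor Scenario}

In this scenario the master pays for its workers and may use any number of rounds. Define
\[
a=1+\frac Fw,\qquad b=\ln\frac Sw .
\]

\subsubsection{Fixed Reward}

Let $H_m=\sum_{k=1}^m1/k$, with $H_0=0$.

\begin{lemma}
\label{lem:fixed}
For every $N\ge1$ and $\alpha\in(\theta,1]$, there is a reliable mechanism with fixed reward $S$ that, in equilibrium, hires $1+\alpha H_{N-1}$ workers in expectation and verifies with probability $\alpha/N$.
\end{lemma}

\begin{proof}
Use Algorithm~\ref{alg:esc} with wage $S$ and $t_{k+1}=\alpha/k$ for $1\le k\le N$. By~\eqref{eq:L}, $L_k\ge\alpha(S+F)>C$, so Lemma~\ref{lem:unique} applies.
\end{proof}

For $N=1$, this is essentially the single-worker mechanism of~\cite{FGM}. For $V\ge S$ and $N=\lceil V/S\rceil$, its cost is at most $S+\alpha S\,(2+\ln(V/S))$.

\subsubsection{Tunable Rewards}

When $w<S$, Algorithm~\ref{alg:esc} pays each wage as a lottery that is won in the longest runs. A worker's wage is then at stake for a wider range of cartel sizes.

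\begin{lemma}
\label{lem:upper}
There are reliable mechanisms of cost at most $(1+o(1))\,\dfrac{C}{a+b}\,\ln V$.
\end{lemma}

\begin{proof}
Assume first that $w>C$, and fix $\alpha$ with $C/(w(a+b))<\alpha<1$. For an integer $J\ge1$, set $t_j=1$ for $j\le J$ and $t_j=\alpha/j$ for $j>J$. For $k<J$, inequality~\eqref{eq:L} gives $L_k\ge w>C$. For $k\ge J$, we have $t_{k+1}=\alpha/(k+1)$ and $t_j\ge\alpha/j$, so
\[
L_k\ \ge\ \frac{\alpha}{k+1}\sum_{j=1}^k\Big(F+\min\Big\{S,\frac{w(k+1)}{j}\Big\}\Big).
\]
The right side does not depend on $J$ or $N$. As $k\to\infty$, it converges to
\[
\alpha\int_0^1\big(F+\min\{S,w/s\}\big)\,ds=\alpha\Big(F+w+w\ln\frac Sw\Big)=\alpha w(a+b)>C .
\]
Hence we can fix $J$, independently of $N$, so that $L_k>C$ for all $k$. With $N=\lceil V/w\rceil$, Lemma~\ref{lem:unique} gives a reliable mechanism of cost $\alpha w\ln V+O(1)$. Now let $\alpha$ decrease to $C/(w(a+b))$.

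If $w=C$, use a wage slightly above $C$. This suffices because $a+b$ is continuous in $w$.
\end{proof}

\subsubsection{Arbitrary Mechanisms}

A master could hope to do better by inducing the cartel to reveal its size, and then checking only at that size. We show that the payments needed for this add up. Each time the size of the cartel is multiplied by a suitable constant, its utility must rise by a constant. Either the master hires many workers in between, whose wages the larger cartel can collect for free, or it hires few, and the larger cartel can cheat.

\begin{lemma}
\label{lem:lower}
For fixed $\varepsilon\in[0,1)$, every $\varepsilon$-admissible mechanism has cost at least
\[
(1-o(1))\,\frac{(1-\varepsilon)\,C}{(\sqrt a+\sqrt b)^2}\,\ln V ,
\]
where the $o(1)$ term does not depend on the mechanism.
\end{lemma}

\begin{proof}
Let $K$ be the cost. Let $P_k$ be the pattern whose cartel consists of ranks $1,\dots,k$, and write $u_k,\gamma_k,q_k,p_k$ for its quantities. By~\eqref{eq:cost}, $0\le u_k\le K$ and $p_k\le K/V$.

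Fix $k\ge0$. In the $P_k$-run, let $\pi_j$ be the probability that rank $j$ is hired, and let $I$ be the expected total payment to ranks $1,\dots,k+1$. By (A2), $w\ge C$ and~\eqref{eq:q},
\[
I\ \ge\ u_k+C\gamma_k+w\pi_{k+1}\ \ge\ u_k+Cq_k .
\]
Applying~\eqref{eq:share} and (A2) to $P_k\subseteq P_m$ yields
\begin{equation}
\label{eq:wages}
u_m\ \ge\ u_k+w\sum_{j=k+2}^m\pi_j\qquad\text{for all } m\ge k+1 .
\end{equation}
In particular, as $k$ was arbitrary, $u_m$ is nondecreasing in $m$.

Let $m_0=\lceil(S/w)(k+1)\rceil$ and $m\ge m_0$, so that $(k+1)S\le wm$. On the event $A_{P_m}$ there is no verification, and all payments are nonnegative. The complement of this event has probability at most $\pi_{m+1}+p_k$. Keeping only the payments to the first $k+1$ ranks, we get
\[
\E_{P_k}\big[Y_{P_m}\one_{A_{P_m}}\big]\ \ge\ I-(k+1)S\,(\pi_{m+1}+p_k)\ \ge\ I-wm\,(\pi_{m+1}+p_k).
\]
Since $w+F=aw$, inequality~\eqref{eq:fake} now gives
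\begin{equation}
\label{eq:cheat}
u_m\ \ge\ u_k+(1-\varepsilon)C-awm\,(\pi_{m+1}+p_k)\qquad\text{for all } m\ge m_0 .
\end{equation}

Fix $\delta>0$, and define
\[
k'=\lceil e^\delta m_0\rceil,\qquad \tau=\min_{m_0\le m<k'}m\,\pi_{m+1}.
\]
We have $\sum_{m=m_0}^{k'-1}\pi_{m+1}\ge\tau\ln(k'/m_0)\ge\tau\delta$. So~\eqref{eq:wages} gives the first inequality below. The second follows from~\eqref{eq:cheat} at the minimizing $m$ and from $u_{k'}\ge u_m$.
\begin{align*}
u_{k'}-u_k&\ge w\tau\delta,\\
u_{k'}-u_k&\ge(1-\varepsilon)C-aw\tau-awk'K/V .
\end{align*}
Averaging them with weights $a/(a+\delta)$ and $\delta/(a+\delta)$ eliminates $\tau$:
\begin{equation}
\label{eq:step}
u_{k'}-u_k\ \ge\ \frac{(1-\varepsilon)C\delta}{a+\delta}-\frac{awk'K}{V}.
\end{equation}

Now iterate, with $k_0=0$ and $k_{i+1}=k_i'$. Let $\rho=e^{b+\delta}>1$. Since $k'\le\rho k+3\rho$, we have $\sum_{i\le\ell}k_i\le c\rho^\ell$ for a constant $c$ that depends only on $\rho$. Summing~\eqref{eq:step} over $\ell$ steps and using $u_{k_\ell}\le K$ gives
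\[
K\Big(1+\frac{caw\rho^\ell}{V}\Big)\ \ge\ \ell\,\frac{(1-\varepsilon)C\delta}{a+\delta}.
\]
With $\ell=\lfloor\log_\rho(V/\ln V)\rfloor$, this becomes
\[
K\ \ge\ (1-o(1))\,\frac{(1-\varepsilon)C\delta}{(a+\delta)(b+\delta)}\,\ln V .
\]
To finish, take $\delta=\sqrt{ab}$ if $b>0$, and let $\delta$ tend to $0$ if $b=0$.
\end{proof}

Lemmas~\ref{lem:upper} and~\ref{lem:lower} together give our main result.

\begin{theorem}
\label{thm:main}
Fix $0<C\le w\le S$ with $C<S$, and $F\ge0$. Let $a=1+F/w$ and $b=\ln(S/w)$. As $V\to\infty$,
\[
(1-o(1))\,\frac{C}{(\sqrt a+\sqrt b)^2}\,\ln V\ \le\ \OPT(V)\ \le\ (1+o(1))\,\frac{C}{a+b}\,\ln V ,
\]
and the upper bound is achieved by reliable mechanisms. The two constants differ by a factor of at most $2$. For a fixed reward $(w=S)$ they coincide, and
\[
\OPT(V)=(1+o(1))\,\frac{CS}{S+F}\,\ln V .
\]
\end{theorem}

The theorem also gives the rate at which redundancy replaces verification.

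\begin{corollary}
Let $w=S$. Consider the $0$-admissible mechanisms that pay only hired workers and make at most $p$ verifications in expectation in every $P$-run. As $p\to0$, the least worst-case expected number of hires among them is $(1+o(1))\,\theta\ln(1/p)$. It is achieved by reliable mechanisms.
\end{corollary}

\begin{proof}
The upper bound is Lemma~\ref{lem:fixed}, with $N=\lceil1/p\rceil$ and $\alpha$ tending to $\theta$. Conversely, admissibility does not depend on $V$. A mechanism with at most $r$ expected hires has cost at most $Sr+S$ when $V=S/p$. By Theorem~\ref{thm:main}, this is at least $(1-o(1))\,\theta S\ln(1/p)$.
\end{proof}

\subsection{Deadline Scenario}

Each round takes as long as the task itself, so a master with a deadline can afford only a limited number $R$ of rounds. Let
\[
\xi=(V/w)^{1/(R+1)} .
\]
We assume that $\xi\ge4$, that is, $R+1\le\log_4(V/w)$. The mechanism hires rounds of geometrically increasing size.

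\begin{lemma}
\label{lem:rupper}
If $\xi\ge4$, there is a reliable $R$-round mechanism of cost at most $3Rw\xi$. Its expected number of rounds is at most $4/3$.
\end{lemma}

\begin{proof}
Choose a wage $w'\in(C,S]$ with $w\le w'\le1.6w$. Let $n_i=\lceil\xi^i\rceil$ and $N=n_R$. Set $t_j=1$ for $j\le n_1$, set $t_j=1/n_i$ for $n_i<j\le n_{i+1}$ and $1\le i<R$, and set $t_{N+1}=1/n_R$. Then $kt_{k+1}\ge1$ for every $1\le k\le N$. By~\eqref{eq:L}, $L_k\ge w'>C$, and Lemma~\ref{lem:unique} applies.

Each of $n_1$ and $n_{i+1}/n_i$ is at most $\xi+1\le1.25\,\xi$. The cost is therefore at most
\[
w'\Big(n_1+\sum_{i=1}^{R-1}\frac{n_{i+1}}{n_i}\Big)+\frac V{n_R}\ \le\ 2Rw\xi+w\xi .
\]
The expected number of rounds is $1+\sum_{i<R}1/n_i\le4/3$.
\end{proof}

For the lower bound, we use cartels that take every round until one is too large.

\begin{lemma}
\label{lem:rlower}
If $\xi\ge4$, every $0$-admissible mechanism with at most $R$ rounds has cost at least $\theta Rw\xi/48$.
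\end{lemma}

\begin{proof}
Let $K$ be the cost. With an empty cartel some worker is hired almost surely, so $K\ge w\ge C$.

Put $\rho=\xi/2\ge2$. If round $i$ has $h$ workers, call $h/\rho^{i-1}$ its \emph{level}. For $s>0$, let $Q_s$ be the pattern whose cartel consists of all rounds before the first round of level greater than $s$. Then $Q_s\subseteq Q_{s'}$ for $s\le s'$, and the cartel of $Q_s$ has at most $M=2s\rho^{R-1}$ members. Write $u(s)$ for its utility. Define
\[
s_0=\frac{4K}{w},\qquad s_1=\frac{\theta V}{8K\rho^{R-1}} .
\]

We claim that for each $s\in[s_0,s_1]$ there is an integer $\ell\ge1$ such that
\begin{equation}
\label{eq:rstep}
u(2^\ell s)\ \ge\ u(s)+\frac{\ell\,\theta\rho w}{8}-\frac{CK}{ws}.
\end{equation}
Consider the $Q_s$-run, and drop the subscripts. On the event $O$, let $i$ be the first round outside the cartel, $h$ its size, and $z>s$ its level. Since $h>s$, inequality~\eqref{eq:cost} gives $\Prb(O)\le K/(ws)\le1/4$. By~\eqref{eq:q}, $\gamma\ge3/4$. Also, $Mp\le2s_1\rho^{R-1}K/V=\theta/4$. Lemma~\ref{lem:self} then gives
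\[
\E[X\one_O]\ge\theta/2 .
\]

On $O$, the size of the cartel satisfies
\[
X\ \le\ 2s\rho^{i-2}\ =\ \frac2\rho\,h\,\frac sz\ \le\ \frac2\rho\,h\sum_{\ell\ge1}2^{-\ell}\,\one\{z\le2^\ell s\}.
\]
For the last step, note that if $2^{m-1}s<z\le2^ms$, the sum equals $2^{1-m}>s/z$. Let $B_\ell=\E[h\,\one_O\one\{z\le2^\ell s\}]$. We have shown that $\sum_{\ell\ge1}2^{-\ell}B_\ell\ge\theta\rho/4$. As $\sum_{\ell\ge1}\ell2^{-\ell}=2$, some $\ell$ satisfies $B_\ell\ge\ell\theta\rho/8$.

The workers counted by $B_\ell$ act alone under $Q_s$ and belong to the cartel of $Q_{2^\ell s}$. Membership in either cartel is determined by the round sizes up to a worker's own round, so (A2) applies to the additional members. By~\eqref{eq:share},
\[
u(2^\ell s)\ \ge\ \big(u(s)+C\gamma\big)+wB_\ell-Cq .
\]
Since $q-\gamma\le\Prb(O)\le K/(ws)$, the claim follows.

Starting from $s_0$, apply~\eqref{eq:rstep} until $s$ exceeds $s_1$. The values of $\ell$ add up to at least $\log_2(s_1/s_0)$. The value of $s$ at least doubles at each step, so the subtracted terms add up to at most $2CK/(ws_0)=C/2\le K/2$. All utilities lie in $[0,K]$, and hence
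\begin{equation}
\label{eq:rsum}
\frac32K\ \ge\ \frac{\theta\rho w}{8}\,\log_2\frac{s_1}{s_0}.
\end{equation}
This also holds, trivially, if $s_1<s_0$.

Suppose that $K<\theta Rw\xi/48$. Using $V=w\xi^{R+1}$, $\rho=\xi/2$ and $\theta<1$, we get
\[
\frac{s_1}{s_0}=\frac{\theta Vw}{32K^2\rho^{R-1}}\ >\ \frac{36\cdot2^R}{\theta R^2}\ \ge\ 2^{R/2}.
\]
Then~\eqref{eq:rsum} gives $K\ge\theta Rw\xi/48$, a contradiction.
\end{proof}

The two lemmas determine the optimal cost up to a factor that depends on neither $R$ nor $V$.

\begin{theorem}
\label{thm:rounds}
Let $0<C\le w\le S$ with $C<S$, and $F\ge0$. For every integer $R$ with $1\le R\le\log_4(V/w)-1$,
\[
\frac{\theta}{48}\,Rw\Big(\frac Vw\Big)^{1/(R+1)}\ \le\ \OPT_R(V)\ \le\ 3\,Rw\Big(\frac Vw\Big)^{1/(R+1)} .
\]
The upper bound is achieved by a reliable mechanism that uses at most $4/3$ rounds in expectation.
\end{theorem}

The largest $R$ in this range gives cost $O(\log V)$, and any $R=o(\log V)$ gives cost $\omega(\log V)$.

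\subsection{Computational Issues}
\label{sec:comp}

The master draws one random number and compares answers for equality. The workers need no information about the other groups. To confirm that the equilibrium outcome is unique, they only have to check that the wage and each $L_k$ exceed $C$. For the mechanism of Lemma~\ref{lem:fixed}, this amounts to $S>C$ and $\alpha(S+F)>C$. The proof of Lemma~\ref{lem:unique} uses $C$ only as an upper bound, so it also covers groups with different private computing costs of at most $C$.

Our mechanisms occasionally hire many workers, and this cannot be avoided. Suppose that a $0$-admissible mechanism never hires more than $N$ workers. If they all belong to the cartel, then $\gamma=1$ by~\eqref{eq:q}, and Lemma~\ref{lem:self} shows that the master verifies with probability at least $\theta/N$. Lemma~\ref{lem:fixed} comes arbitrarily close to this probability while hiring only $O(\log N)$ workers in expectation.

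\section{Conclusions}
\label{sec:conc}

Redundancy can replace almost all verification, even when every worker may belong to one group. A group that conceals a wrong answer must put more and more of its members at risk, so the master needs to escalate only rarely. Among admissible mechanisms, the resulting logarithmic cost is optimal, with a sharp constant for fixed rewards, and each limit on the number of rounds has a price that we determine up to a constant factor.

The lower bounds depend on collusion following the hiring order. They do not apply to a master who samples from a known pool whose partition is fixed in advance. They also do not cover mechanisms that hide the ranks, or in which workers decide by private coins whether to compute. The upper bounds assume that the master can commit, that no worker is malicious, and that answers do not pass between groups during the run.

It remains open to close the factor of two in Theorem~\ref{thm:main} when $w<S$. It would also be interesting to know what escalation achieves when the master's verification is unobservable, or when a worker can sell its answer to another without sharing the buyer's risk.

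\end{document}
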